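\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational Limits of Robust Learning in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a polynomial-time algorithm can learn a generalized linear model with sub-Gaussian covariates when an $\eps$ fraction of the data is corrupted. With unlimited time the error is $O(\eps)$. When covariates can be corrupted and their covariance is unknown, we show that the best error in time $d^C$ is $\eps^{1-\Theta(1/C)}$. When only labels are corrupted, the best error in polynomial time is $\Theta(\eps\sqrt{\log(1/\eps)})$, even for standard Gaussian covariates. The lower bounds hold for constant $\eps$, any polynomial number of samples and unrestricted algorithms, and they extend to robust mean estimation. They are conditional on the hardness of two cryptographic problems: learning parity with noise, and noisy polynomial interpolation with a constant number of long lists. The matching upper bounds are unconditional.
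\end{abstract}

\section{Introduction}

A generalized linear model (GLM) draws the label $y$ of a covariate $x\in\R^d$ from an exponential family with natural parameter $\ip{\beta^*}{x}$. Linear, logistic and Poisson regression are the main examples. If an adversary replaces an $\eps$ fraction of the sample, no estimator of $\beta^*$ has error below order $\eps$. The basic algorithmic question is how close to this limit one can come in polynomial time.

Awasthi, Das, Kong and Sen~\cite{ADKS22} showed that iteratively trimmed maximum likelihood comes close for sub-Gaussian covariates. Their error is $\eps^{1-o(1)}$, for example $O(\eps\log(1/\eps))$ for linear regression. Two gaps remain. When covariates are corrupted, their algorithm must be told the covariance. And even when only labels are corrupted, the error exceeds $\eps$ by an unbounded factor. Both gaps also occur in mean estimation, where they have been studied since the first efficient robust estimators~\cite{DKK16,DKS17,HL19,DHPT24}. The evidence that they are inherent has come mainly from restricted models of computation, such as statistical queries.

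We prove by reduction that neither gap can be closed, and we find the size of each. The reduction starts from \emph{noisy polynomial interpolation} (NPI)~\cite{NP99}, in which each value of a low-degree polynomial is hidden in a list of random decoys. Its analysis uses the hardness of \emph{learning parity with noise} (LPN). Section~\ref{sec:assumptions} states both assumptions.

\begin{theorem}[Informal: unknown covariance]\label{thm:inf1}
Fix any nondegenerate GLM, a large constant $C$ and a sufficiently small constant $\eps$. Let the covariates be sub-Gaussian with an unknown, well-conditioned covariance, and let an $\eps$ fraction of the pairs $(x_i,y_i)$ be corrupted. If LPN and NPI are hard, the smallest error achievable in time $d^C$ is
\[
\eps^{\,1-\Theta(1/C)} .
\]
The same lower bound holds for estimating the mean of a sub-Gaussian distribution.
\end{theorem}

In particular, no polynomial-time algorithm has error $\eps\cdot\mathrm{polylog}(1/\eps)$, or even $\eps^{1-o(1)}$. Some knowledge of the covariance is therefore necessary for the guarantees of~\cite{ADKS22}. That knowledge must be very accurate: in our hard instances the covariance is within $\eps^{1-O(1/C)}$ of the identity.

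\begin{theorem}[Informal: label corruption]\label{thm:inf2}
Fix any nondegenerate GLM, and let only an $\eps$ fraction of the labels be corrupted. A convex program achieves error $O(\eps\sqrt{\log(1/\eps)})$. If LPN and NPI are hard, no polynomial-time algorithm achieves $o(\eps\sqrt{\log(1/\eps)})$, even when the covariates are known to be $N(0,I_d)$. The same lower bound holds for estimating the mean of $N(\mu,I_d)$ from a corrupted sample.
\end{theorem}

The resulting rates are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & unlimited time & time $d^C$\\
\midrule
label corruption & $\Theta(\eps)$ & $\Theta_C(\eps\sqrt{\log(1/\eps)})$\\
sample corruption, unknown covariance & $\Theta(\eps)$ & $\eps^{1-\Theta(1/C)}$\\
\bottomrule
\end{tabular}
\end{center}

Our LPN assumption is the standard polynomial one. NPI has been studied much less, and we use it in an asymptotic regime different from its original cryptographic one. We do not know how to obtain these lower bounds from LPN alone.

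\paragraph{Outline of the paper.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelims} gives the model, the assumptions and a general reduction. Sections~\ref{sec:label} and~\ref{sec:sample} treat label corruption and sample corruption and prove the lower bounds. The appendix analyzes the reduction, proves the upper bounds and supplies the auxiliary lemmas.

\section{Related Work}\label{sec:related}

Regression depth attains error $O(\eps)$ for Gaussian linear regression, but is not known to be efficiently computable~\cite{Gao20}. For sub-Gaussian covariates with known covariance, filtering followed by Huber regression attains $O(\eps\sqrt{\log(1/\eps)})$~\cite{PJL20}, and \cite{ADKS22} gives $\eps^{1-o(1)}$ for several GLMs. For exactly Gaussian covariates, linear regression with unknown covariance admits error $O(\eps\log(1/\eps))$ in polynomial time~\cite{DKoS19}. Thus Theorem~\ref{thm:inf1} needs non-Gaussian designs. Sum-of-squares methods give error $\eps^{1-O(1/t)}$ from certificates for $t$-th moments~\cite{HL18,KSS18,BP21}, and all sub-Gaussian distributions have such certificates~\cite{DHPT24}. Our upper bounds are short adaptations of these ideas and of the matching loss of~\cite{AHW95}. We include them to show that the lower bounds are tight for every GLM.

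The closest lower bounds are for statistical query (SQ) algorithms. Diakonikolas, Kane and Stewart~\cite{DKS17} introduced the method of hiding a signal behind matched moments. They used it to establish the $\eps\sqrt{\log(1/\eps)}$ barrier for Gaussian means. Later SQ and low-degree bounds cover sub-Gaussian means with unknown covariance (see~\cite{DKKPP22,DHPT24}), regression with subquadratic sample size~\cite{DKoS19,ABCS26}, and a weaker model of label contamination~\cite{DGKPX26}. Our instances follow the same moment-matching principle. Such bounds do not cover all efficient algorithms, and the low-degree prediction is known to fail for a robust recovery problem~\cite{JV26}.

Reductions are rarer. Hopkins and Li~\cite{HL19} raise the question of optimal efficient estimation for sub-Gaussian means. Their hardness results, based on small-set expansion, concern weaker conditions on the data, such as finitely many bounded moments. Brennan and Bresler~\cite{BB20} derive quadratic sample-size gaps for robust sparse estimation from variants of planted clique. We know of no published reduction that establishes either of our error barriers against algorithms with arbitrarily many polynomial samples.

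Our reduction borrows a mechanism from public-key cryptography: noisy codewords look random, while dependencies planted among a few coordinates persist in every codeword~\cite{Ale03,ABW10,ASSVV24,CG24}. We plant a whole low-rate Reed--Solomon code, whose overlapping checks let us cancel all low-order moments. The use of codes to build $k$-wise independent bits that are often all equal to one also appears in~\cite{PYY11}.

\section{Preliminaries}\label{sec:prelims}

\begin{definition}[Generalized linear model]
Let $f_\theta(y)=c(y)\exp(\theta y-b(\theta))$ be a probability density or mass function for every $\theta\in\R$. We assume that it is nondegenerate, that is, $b''(0)>0$. In the associated GLM, $y$ given $x$ has law $f_{\ip{\beta^*}{x}}$. We assume $\|\beta^*\|\le R$ for a constant $R\ge1$.
\end{definition}

This covers Gaussian, Poisson and binomial regression. We write $\E_0$ for expectation over $y\sim f_0$, and $\tilde y=y-b'(0)$.

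\begin{definition}[Sub-Gaussian design]
A distribution on $\R^d$ with mean $\mu$ is \emph{sub-Gaussian} if $\E e^{\ip{u}{x-\mu}}\le e^{\|u\|^2}$ for all $u$. A \emph{sub-Gaussian design} is such a distribution with $\mu=0$ and covariance $\Sigma\succeq I/2$.
\end{definition}

\begin{definition}[Corruption models]
An adversary sees $n$ independent samples and changes at most $\eps n$ of them. Under \emph{label corruption} it changes only labels. Under \emph{sample corruption} it may change covariates too.
\end{definition}

Fix $\eps$ and $C\ge1$. An estimator \emph{achieves error $\Delta$ in time $d^C$} if, for all large $d$, it uses $O(d^C)$ time and samples and satisfies $\|\hat\beta-\beta^*\|\le\Delta$ with probability at least $2/3$, for every admissible instance and adversary. The estimator and the constant in $O(\cdot)$ may depend on $\eps$ and on the family $f$. As usual, we ignore rounding: real arithmetic and draws from fixed one-dimensional distributions have unit cost.

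\subsection{Hardness assumptions}\label{sec:assumptions}

\begin{assumption}[LPN]\label{ass:lpn}
Fix any $\eta\in(0,1/2)$ and any $N=\mathrm{poly}(m)$. Let $M\in\F_2^{N\times m}$, $a\in\F_2^m$ and $r\in\F_2^N$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ entries. Every non-uniform $\mathrm{poly}(m)$-time algorithm distinguishes $(M,Ma+e)$ from $(M,r)$ with advantage at most $m^{-\omega(1)}$.
\end{assumption}

\begin{definition}[Noisy polynomial interpolation]
Let $q$ be a power of two, and identify $\F_{q^m}$ with $\F_q^m$. Draw a uniform polynomial $P$ of degree less than $\kappa$ over $\F_{q^m}$. For each $\alpha\in\F_q$, draw a uniform position $s_\alpha\in[D]$ and form a list $(W_{\alpha,u})_{u\in[D]}$. The entry $W_{\alpha,s_\alpha}$ equals $P(\alpha)$, and all other entries are independent and uniform in $\F_{q^m}$. The problem $\mathrm{NPI}(\kappa,q,D,m)$ is to find, given the $q$ lists, a polynomial of degree less than $\kappa$ whose value at every $\alpha$ lies in list $\alpha$.
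\end{definition}

\begin{assumption}[NPI]\label{ass:npi}
There is $c_0\in(0,1]$ with the following property. For every $\kappa\ge2$ and every power of two $q\ge2\kappa$, there is $\gamma\in(0,1)$ such that no non-uniform algorithm with running time $O(D^{c_0\kappa})$ solves $\mathrm{NPI}(\kappa,q,D,\lceil D^\gamma\rceil)$ with probability at least $1/2$ for all large $D$.
\end{assumption}

The problem is due to Naor and Pinkas~\cite{NP99}; this asymptotic formulation is ours. Any $\kappa$ of the lists are exactly uniform, and any $\kappa+1$ of them form a planted $(\kappa+1)$-XOR instance. The assumption says that constantly many further lists change the exponent by at most a fixed factor. We do not know that it follows from the hardness of planted XOR.

The attacks we know are consistent with it. Meet-in-the-middle takes time about $D^{\lceil(\kappa+1)/2\rceil}$. The lattice attack of Bleichenbacher and Nguyen~\cite{BN00}, which breaks small instances, needs a short vector in a lattice of dimension about $qD$. Algebraic list recovery~\cite{GS99} needs $q>(\kappa-1)D$. Linearizing the degree-$r$ monomials of the list entries is useful for $r\lesssim q/\kappa$ and yields at most about $qm^r$ equations in $qD$ unknowns. This last attack is why $\gamma$ may depend on $q$.

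Generic algorithms, which only form linear combinations of entries and compare them, need about $D^{(\kappa+1)/2}$ steps for every fixed $q$. Indeed, a fixed nonzero combination vanishes with probability $q^{-m}$ unless it involves at least $\kappa+1$ entries, all of them planted. So $Q$ steps reveal a relation with probability at most $Q^2(D^{-\kappa-1}+q^{-m})$.

If $c_0\kappa$ is replaced by any function tending to infinity with $\kappa$, our proofs still exclude errors $\eps^{1-o(1)}$ and $o(\eps\sqrt{\log(1/\eps)})$ in polynomial time. Only the dependence on $C$ changes.

\subsection{A general reduction}

Let $d=qD$, and index coordinates by pairs $(\alpha,u)\in\F_q\times[D]$. For $s\in[D]^{\F_q}$, put
\[
S=\{(\alpha,s_\alpha):\alpha\in\F_q\},\qquad v_s=\one_S/\sqrt q .
\]
We abbreviate the planted coordinate $x_{\alpha,s_\alpha}$ to $x_\alpha$.

Let $\RS\subset\F_q^{\,q}$ consist of the evaluation vectors of polynomials over $\F_q$ of degree less than $\kappa$. A uniform codeword has $\kappa$-wise independent uniform symbols. A nonzero codeword has fewer than $\kappa$ zeros. Let $\nu$ be the distribution on $\F_q$ that outputs $0$ with probability $1/2$ and a uniform element otherwise.

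An \emph{ideal table} for $s$ is the following random $Z\in\F_q^d$. Draw a uniform $c\in\RS$, and set $Z_{\alpha,s_\alpha}=c_\alpha+e_\alpha$ with independent $e_\alpha\sim\nu$. Fill the other entries independently and uniformly. If $\varphi:\F_q\to\R$ has average zero, then
\begin{equation}\label{eq:half}
\E[\varphi(Z_{\alpha,s_\alpha})\mid c]=\tfrac12\varphi(c_\alpha).
\end{equation}

\begin{definition}[Local sampler]
A \emph{local sampler} with base distribution $\pi$ on $\R$ turns a table $Z$ into a pair $(x,y)$. It first draws a label and an auxiliary variable $(y,\zeta)$ independently of $Z$. It then draws each $x_{\alpha,u}$ independently from a distribution $K_{\zeta,\alpha}(\cdot\mid Z_{\alpha,u})$. These distributions do not depend on $D$, and the average of $K_{\zeta,\alpha}(\cdot\mid z)$ over $z\in\F_q$ must equal $\pi$. We write $\mathcal P_s$ for the law of $(x,y)$ when $Z$ is an ideal table for $s$.
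\end{definition}

Under $\mathcal P_s$, the coordinates outside $S$ are independent draws from $\pi$, independent also of $(x_S,y)$. So we only ever need to compute the law of $(x_S,y)$. For $C\ge1$, set
\[
\kappa(C)=\lceil (C+3)/c_0\rceil,\qquad\text{so that}\quad 4\le\kappa(C)\le 5C/c_0 .
\]

\begin{propo}[Reduction]\label{prop:red}
Suppose Assumptions~\ref{ass:lpn} and~\ref{ass:npi} hold. Fix $C\ge1$, $\kappa=\kappa(C)$, a power of two $q\ge2\kappa$, a local sampler and a number $\delta\ne0$. No algorithm using $O(d^C)$ time and samples from $\mathcal P_s$ outputs $\hat\beta$ with $\|\hat\beta-\delta v_s\|\le|\delta|/4$ with probability at least $0.6$, for all large $D$ and all $s$.
\end{propo}

The proof is in Appendix~\ref{app:red}. A random linear functional maps the NPI lists to a table whose planted entries form a codeword. After noise is added, LPN makes all other entries look uniform. This can be repeated any polynomial number of times on the same NPI instance.

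We also use three elementary lemmas, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Coupling]\label{lem:couple}
If $d_{\rm TV}(\mathcal P,\mathcal P^*)\le\eps/100$, an adversary can corrupt $n$ samples from $\mathcal P^*$ so that the result is within total variation $1/100$ of $\mathcal P^{\otimes n}$. If the two laws have the same $x$-marginal, it needs to change only labels.
\end{lemma}

\begin{lemma}[Labels]\label{lem:labels}
There is $A\ge1$, depending only on the family $f$, such that $\E_0|\tilde y|\le A$ and:
\begin{enumerate}
\item[(i)] $\E_0|f_\theta(y)/f_0(y)-1-\theta\tilde y|\le A\theta^2$ for all $\theta\in\R$.
\item[(ii)] For each $B\ge1$ there is $\tau:\R\to[-1,1]$ with $\E_0\tau=0$, $\E_0|2B\tau|\le A$ and $\E_0|2B\tau-\tilde y|\le A/B$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Differentiation weights]\label{lem:weights}
For every integer $t\ge1$ and $\rho_*\in(0,1]$, there are finitely many nodes $\rho_i\in[0,\rho_*]$ and weights $w_i\in\R$ such that
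\[
\sum_i w_i\rho_i^{\,j}=\one[j=1]\quad(0\le j\le t),\qquad 1\le\sum_i|w_i|\le 2t^2/\rho_* .
\]
\end{lemma}

\section{Label Corruption}\label{sec:label}

\subsection{Algorithm}

The estimator reduces each label to one bit, $z_i=\one[y_i>b'(0)]$. Let $F(\theta)=\Pr_{y\sim f_\theta}[y>b'(0)]$. Its derivative is the covariance of $y$ and $\one[y>b'(0)]$ under $f_\theta$, which is positive and continuous. Let $\Phi$ be an antiderivative of $F$. For weights $\omega\in[0,1]^n$, define the convex program
\begin{equation}\label{eq:est}
\hat\beta(\omega)\in\argmin_{\|\beta\|\le R}\ \sum_{i=1}^n\omega_i\big(\Phi(\ip{\beta}{x_i})-z_i\ip{\beta}{x_i}\big).
\end{equation}
In all upper bounds, $\eps$ is below a constant. This constant and the implied constants depend only on $f$ and $R$.

\begin{theorem}[Upper bound for label corruption]\label{thm:label-up}
For any GLM with sub-Gaussian design and label corruption, the estimator~\eqref{eq:est} with all $\omega_i=1$ has error $O(\eps\sqrt{\log(1/\eps)}+\sqrt{d/n})$ with probability at least $0.9$.
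\end{theorem}

\begin{theorem}[Lower bound for label corruption]\label{thm:label-low}
Suppose Assumptions~\ref{ass:lpn} and~\ref{ass:npi} hold, and fix a GLM. There is $c>0$ such that, for every $C\ge1$ and every sufficiently small $\eps>0$, no estimator achieves error
\[
\frac{c}{C^2}\,\eps\sqrt{\log(1/\eps)}
\]
in time $d^C$ under label corruption with design $N(0,I_d)$. The same holds for estimating $\mu$ from an $\eps$-corrupted sample of $N(\mu,I_d)$.
\end{theorem}

Theorem~\ref{thm:label-up} is proved in Appendix~\ref{app:upper}.

\subsection{Proof Sketch}

Take $\beta^*=\delta v_s$. Relative to $\beta^*=0$, the density of $(x,y)$ is about $1+\delta\tilde y\sum_\alpha x_\alpha/\sqrt q$. Every set of more than $\kappa$ symbols supports a parity check of $\RS$. A local sampler can therefore produce any small perturbation built from products of more than $\kappa$ planted coordinates.

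The key point is that such products approximate $\sum_\alpha x_\alpha$ in $L_1$ with error $O(\kappa^2)$, although the sum itself has size $\sqrt q$. The adversary pays for the difference, so $\eps\approx\kappa^2\delta/\sqrt q$. The coefficients of the approximation have total size $2^{O(q)}$. We can thus afford $q\approx\log(1/\eps)$.

\subsection{Proof of the Lower Bound}

In this subsection the $x_\alpha$ are independent standard Gaussians. A \emph{high-order product} is a function $\prod_{\alpha\in T}\psi_\alpha(x_\alpha)$, where $T\subset\F_q$, $|T|>\kappa$, and each $\psi_\alpha$ has mean zero and $|\psi_\alpha|\le1$.

\begin{lemma}[Sampling high-order products]\label{lem:products}
Let $h=\sum_k a_k\Pi_k$ be a finite combination of high-order products with $2^q\sum_k|a_k|\le1$, and let $|\tau|\le1$. There is a local sampler with base $N(0,1)$ for which $\mathcal P_s$ has density $1+\tau(y)h(x_S)$ with respect to $N(0,I_d)\otimes f_0$.
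\end{lemma}

\begin{proof}
First fix one product $\Pi$ with index set $T$, and a sign $\sigma$. For $\alpha\in T$, let $\lambda_\alpha=\prod_{\alpha'\in T\setminus\{\alpha\}}(\alpha-\alpha')^{-1}\ne0$. By Lagrange interpolation, $\sum_{\alpha\in T}\lambda_\alpha c_\alpha$ is the coefficient of degree $|T|-1$ in the polynomial that interpolates $c$ on $T$. It is zero for $c\in\RS$, since $|T|-1\ge\kappa$.

Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. Draw $\xi\in\{\pm1\}^T$ uniformly subject to $\prod_\alpha\xi_\alpha=\sigma$. For $\alpha\in T$, draw $x_{\alpha,u}$ from the density
\[
x\longmapsto 1+\xi_\alpha\chi(\lambda_\alpha Z_{\alpha,u})\psi_\alpha(x)
\]
with respect to $N(0,1)$. For $\alpha\notin T$, use $N(0,1)$. These kernels average to $N(0,1)$, as required.

By~\eqref{eq:half}, $x_S$ has density
\[
\E_{\xi,c}\prod_{\alpha\in T}\Big(1+\tfrac12\xi_\alpha\chi(\lambda_\alpha c_\alpha)\psi_\alpha(x_\alpha)\Big)=1+\sigma2^{-|T|}\Pi(x_S).
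\]
Here averaging over $\xi$ removes the terms indexed by nonempty proper subsets of $T$, and $\prod_{\alpha\in T}\chi(\lambda_\alpha c_\alpha)=1$.

For the full sampler, draw $y\sim f_0$ and choose $k$ with probability $|a_k|2^{|T_k|}$. Draw $\sigma$ with mean $\sign(a_k)\tau(y)$, and apply the construction to $\Pi_k$. With the remaining probability, output $x\sim N(0,I_d)$.
\end{proof}

\begin{lemma}[Approximating a linear function]\label{lem:approx}
Let $L=2\kappa^2$. There is a finite combination $h=\sum_ka_k\Pi_k$ of high-order products with
\[
\sum_k|a_k|\le2L\cdot16^q,\qquad \Big\|h-\sum_\alpha x_\alpha\Big\|_1\le4L .
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x_+-\E x_+$, where $x_+=\max(x,0)$. Then $\psi\ge-1$, $\E\psi=0$ and $\psi(x)-\psi(-x)=x$. Put $E_j=\sum_{|T|=j}\prod_{\alpha\in T}\psi(x_\alpha)$. For $\rho\in[0,1]$, the function
\[
G_\rho=\prod_\alpha(1+\rho\psi(x_\alpha))=\sum_j\rho^jE_j
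\]
is nonnegative with mean one, so $\|G_\rho\|_1=1$.

Apply Lemma~\ref{lem:weights} with $t=\kappa$ and $\rho_*=1$. Let $m_j=\sum_iw_i\rho_i^j$, so that $|m_j|\le L$. Then
\[
\Big\|E_1+\sum_{j>\kappa}m_jE_j\Big\|_1=\Big\|\sum_iw_iG_{\rho_i}\Big\|_1\le L .
\]

It remains to make the factors bounded. Write $\psi=\sum_{\ell\ge0}\psi^{(\ell)}$, where $\psi^{(\ell)}$ is $\min((x-\ell)_+,1)$ minus its mean. Then $|\psi^{(\ell)}|\le1$ and $\|\psi^{(\ell)}\|_1\le2\Pr[x>\ell]\le e^{-\ell^2/2}$. Expand $-\sum_{j>\kappa}m_jE_j$ into the high-order products $\prod_{\alpha\in T}\psi^{(\ell_\alpha)}(x_\alpha)$. Let $h^+$ keep only the terms with $\sum_\alpha\ell_\alpha\le2q$.

There are at most $2^q\binom{3q}{q}\le16^q$ such terms, each with coefficient at most $L$ in absolute value. Since $\sum_{\ell\ge0}e^{\ell-\ell^2/2}<4$, the discarded terms have total $L_1$ norm at most
\[
Le^{-2q}\Big(1+\sum_{\ell\ge0}e^{\ell-\ell^2/2}\Big)^q\le L(5/e^2)^q\le L .
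\]
Hence $\|h^+-E_1\|_1\le2L$. Take $h(x)=h^+(x)-h^+(-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label-low}]
Let $\kappa=\kappa(C)$ and $L=2\kappa^2$. Let $q$ be the largest power of two with $32^q\le\eps^{-1/2}$. For small $\eps$ we have $q\ge2\kappa$, $q\ge\log(1/\eps)/14$ and $\eps q\le1$. Set
\[
\delta=\frac{\eps\sqrt q}{300AL}\le\frac1{\sqrt q}.
\]
Take $h$ from Lemma~\ref{lem:approx}, and $\tau$ from Lemma~\ref{lem:labels} with $B=\sqrt q$.

Since $4L\delta\,32^q\le\sqrt{\eps q}\le1$, Lemma~\ref{lem:products} applies to $2\delta h$. It gives a local sampler with density $1+2\delta\tau(y)h(x_S)$. The $x$-marginal is exactly $N(0,I_d)$, because $\E_0\tau=0$.

The GLM with $\beta^*=\delta v_s$ has density $f_\theta(y)/f_0(y)$, where $\theta=\delta\sum_\alpha x_\alpha/\sqrt q$. The difference between the two densities is
\[
2B\tau\cdot\frac{\delta}{\sqrt q}\Big(h-\sum_\alpha x_\alpha\Big)+(2B\tau-\tilde y)\theta+\Big(1+\theta\tilde y-\frac{f_\theta}{f_0}\Big).
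\]
Its $L_1$ norm is at most $4AL\delta/\sqrt q+A\delta/\sqrt q+A\delta^2\le6AL\delta/\sqrt q$. The total variation distance is therefore at most $\eps/100$.

By Lemma~\ref{lem:couple}, an estimator with error $\delta/4$ under label corruption succeeds on samples from $\mathcal P_s$ with probability at least $2/3-1/100>0.6$. Proposition~\ref{prop:red} rules this out in time $d^C$. Finally, $\delta/4\ge cC^{-2}\eps\sqrt{\log(1/\eps)}$ for a constant $c$ depending only on $A$ and $c_0$.

For mean estimation, apply Lemma~\ref{lem:products} to $\delta h/\sqrt q$ with $\tau\equiv1$, and discard the label. Let $A$ be the constant of the Gaussian family. By Lemma~\ref{lem:labels}(i), the density of $N(\delta v_s,I_d)$ with respect to $N(0,I_d)$ is within $A\delta^2$ of $1+\delta\ip{v_s}{x}$ in $L_1$. It is thus within $4L\delta/\sqrt q+A\delta^2$ of the sampler's density, and the same argument applies.
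\end{proof}

\section{Result for Sample Corruption Model}\label{sec:sample}

\subsection{Algorithm}

When covariates are corrupted, we reweight them before solving~\eqref{eq:est}. Fix an even $t\ge2$ and a large absolute constant $K$. Find $\omega\in[0,1]^n$ such that
\begin{equation}\label{eq:sdp}
\sum_i\omega_i\ge(1-\eps)n,\qquad (K\sqrt t)^t\|u\|^t-\frac1n\sum_i\omega_i\ip{u}{x_i}^t\ \text{ is a sum of squares in }u .
\end{equation}
This is a semidefinite program of size $\mathrm{poly}(n,d^t)$. Output $\hat\beta(\omega)$.

\begin{theorem}[Upper bounds for sample corruption]\label{thm:sample-up}
Consider any GLM with an unknown sub-Gaussian design and sample corruption. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] An estimator with unrestricted running time has error $O(\eps+\sqrt{d/n})$.
\item[(b)] If $n\ge(Ktd)^t+d/\eps^2$, the algorithm above has error $O(\sqrt t\,\eps^{1-1/t})$.
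\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For constant $\eps$, part (b) takes time $d^{O(t)}$. Our main theorem shows that this exchange of time for accuracy is optimal, up to the constant in the exponent.

\begin{theorem}[Lower bound for sample corruption]\label{thm:sample-low}
Suppose Assumptions~\ref{ass:lpn} and~\ref{ass:npi} hold. Fix a GLM and $C\ge1$, and let $\kappa=\kappa(C)$. For every sufficiently small $\eps>0$, no estimator achieves error
\[
\eps^{\,1-1/(5\kappa)}\qquad\big(\text{and hence none achieves }\eps^{\,1-c_0/(25C)}\big)
\]
in time $d^C$ for either of the following problems:
\begin{enumerate}
\item[(a)] estimating the mean of a sub-Gaussian distribution from an $\eps$-corrupted sample;
\item[(b)] estimating $\beta^*$ under sample corruption with an unknown sub-Gaussian design.
\end{enumerate}
This remains true if the clean covariates lie in $\{\pm1\}^d$ and satisfy $\|\Sigma-I\|_{\rm op}\le\eps^{1-1/\kappa}$.
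\end{theorem}

\subsection{Proof Sketch}

Bias each coordinate upward when its table entry is zero, and slightly downward otherwise, so that its overall mean is zero. A nonzero codeword has fewer than $\kappa$ zeros, so it moves the planted coordinates by a short vector. The samples from nonzero codewords therefore form a sub-Gaussian distribution.

The zero codeword has probability $q^{-\kappa}$ and moves all $q$ planted coordinates. These samples are the outliers. They cancel a mean of size about $q^{-\kappa}\sqrt q$, which is $\eps^{1-1/(2\kappa)}$ when $\eps=q^{-\kappa}$.

For regression, the label controls the sign of the bias. Mixing several bias levels with the weights of Lemma~\ref{lem:weights} cancels the nonlinear dependence of the label on $x$ and leaves a GLM.

\subsection{Proof of the Lower Bound}

Let $p=q^{-\kappa}$, $\rho_*=1/(6\sqrt\kappa)$ and $a=-p/(1-p)$. Define $\varphi:\F_q\to[-1,1]$ by $\varphi(0)=1$ and $\varphi(z)=-1/(q-1)$ for $z\ne0$. It has average zero.

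For $|\rho|\le\rho_*$, the \emph{$\rho$-kernel} draws $x_{\alpha,u}\in\{\pm1\}$ with mean $2\rho\varphi(Z_{\alpha,u})$. Its base distribution is uniform on $\{\pm1\}$. In this subsection, densities and norms in $x$ refer to the uniform measure.

By~\eqref{eq:half}, given the codeword $c$, the planted coordinates are independent with means $\rho\varphi(c_\alpha)$. Conditioned on $c\ne0$, the vector $x$ has density
\[
H_\rho(x)=\E\Big[\prod_\alpha(1+\rho\varphi(c_\alpha)x_\alpha)\ \Big|\ c\ne0\Big]=\sum_{j\ge0}\rho^jh_j(x),
\]
where
\[
h_j(x)=\sum_{|T|=j}a_T\prod_{\alpha\in T}x_\alpha,\qquad a_T=\E\Big[\prod_{\alpha\in T}\varphi(c_\alpha)\ \Big|\ c\ne0\Big].
\]

\begin{lemma}[The clean distribution]\label{lem:clean}
The following hold for $|\rho|\le\rho_*$.
\begin{enumerate}
\item[(i)] $h_1=a\sqrt q\,\ip{v_s}{x}$, and $H_\rho$ has mean $\rho a\sqrt q\,v_s$.
\item[(ii)] Every mixture of the distributions $H_\rho$ is sub-Gaussian and has $\|\Sigma-I\|_{\rm op}\le pq$.
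\item[(iii)] $\|H_\rho-1\|_2\le2/\sqrt q$ and $\sum_{j>2\kappa}\rho_*^j\|h_j\|_2\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $1\le|T|\le\kappa$. By $\kappa$-wise independence, $\prod_{\alpha\in T}\varphi(c_\alpha)$ has unconditional mean zero. It equals $1$ when $c=0$. So $p+(1-p)a_T=0$, that is, $a_T=a$.

(ii) If $c\ne0$, then $\sum_\alpha\varphi(c_\alpha)^2\le\kappa-1+q/(q-1)^2\le\kappa$. The conditional mean $\mu_{\rho,c}$ of $x$ given $(\rho,c)$ therefore has norm at most $1/6$. Apply Hoeffding's lemma first to the conditionally independent coordinates, and then to the bounded variable $\ip{u}{\mu_{\rho,c}}$. This gives
\[
\E e^{\ip{u}{x-\E x}}\le e^{\|u\|^2/2}\,e^{\|u\|^2/72}\le e^{\|u\|^2}.
\]
The matrix $\Sigma-I$ vanishes outside $S\times S$. Since $a_T=a$ for $|T|\in\{1,2\}$, its entries are at most $\rho_*^2(|a|+a^2)\le p$ in absolute value. Its operator norm is thus at most $pq$.

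(iii) Let $|T|=j$, and split according to the set $U\subset T$ of positions in $T$ where $c$ vanishes. For $c\ne0$ we have $|U|<\kappa$, and a uniform codeword vanishes on such a set with probability $q^{-|U|}$. Hence
\[
|a_T|\le\frac1{1-p}\sum_{U\subset T,\ |U|<\kappa}q^{-|U|}(q-1)^{-(j-|U|)}\le2\Big(\frac2{q-1}\Big)^j .
\]
There are at most $q^j$ sets $T$ of size $j$, so Parseval's identity gives $\|h_j\|_2\le2(3/\sqrt q)^j$. As $\rho_*\le1/6$, we get $\rho_*^j\|h_j\|_2\le2\cdot2^{-j}q^{-j/2}$. Summing over $j\ge1$ gives the first claim, and summing over $j>2\kappa$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample-low}]
Let $A$ be the constant of Lemma~\ref{lem:labels}. Let $q$ be the smallest power of two with $p=q^{-\kappa}\le\eps/(300A)$. For small $\eps$ we have $q\ge2\kappa$, and
\begin{equation}\label{eq:params}
p\ge\frac{\eps}{300A\,2^\kappa},\qquad q\ge\eps^{-1/\kappa},\qquad pq=p^{1-1/\kappa}\le\eps^{1-1/\kappa}\le\tfrac12 .
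\end{equation}

\textbf{Mean estimation.} Use the $\rho_*$-kernel, with no label. With probability $1-p$ its output is drawn from $H_{\rho_*}$. By Lemma~\ref{lem:clean}, this distribution is sub-Gaussian, satisfies the covariance promise, and has mean $\delta v_s$ with $\delta=\rho_*a\sqrt q$.

By~\eqref{eq:params}, $|\delta|$ is at least $\eps^{1-1/(2\kappa)}$ times a positive constant independent of $\eps$. So $|\delta|/4\ge\eps^{1-1/(5\kappa)}$ for small $\eps$. Lemma~\ref{lem:couple} and Proposition~\ref{prop:red} prove (a).

\textbf{The sampler for regression.} Take nodes and weights from Lemma~\ref{lem:weights}, with $t=2\kappa$ and the present $\rho_*$. Let $L=\sum_i|w_i|$, so that $1\le L\le48\kappa^{5/2}$. Take $\tau$ from Lemma~\ref{lem:labels} with $B=q^{1/4}$.

Draw $y\sim f_0$, an index $i$ with probability $|w_i|/L$, and a sign $\sigma$ with mean $\sign(w_i)\tau(y)$. Then draw $x$ with the $(\sigma\rho_i)$-kernel. This is a local sampler.

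Let $\mathcal P_s'$ be its law conditioned on $c\ne0$. Then $d_{\rm TV}(\mathcal P_s,\mathcal P_s')\le p$. Separating even and odd powers of $\sigma$, the density of $\mathcal P_s'$ with respect to $\mathrm{Unif}\otimes f_0$ is
\[
g(x)+\frac{\tau(y)}{L}\sum_{j\text{ odd}}\Big(\sum_iw_i\rho_i^j\Big)h_j(x),
\qquad\text{where}\quad g=\sum_i\frac{|w_i|}{L}\cdot\frac{H_{\rho_i}+H_{-\rho_i}}2 .
\]
Set
\[
\delta=\frac{a\sqrt q}{2BL},\qquad\theta=\delta\ip{v_s}{x},\qquad\text{so that}\quad\frac{pq^{1/4}}{2L}\le|\delta|\le pq^{1/4}.
\]
The weights remove all terms with $1<j\le2\kappa$. By Lemma~\ref{lem:clean}(i) and (iii), the density of $\mathcal P_s'$ equals
\begin{equation}\label{eq:density}
g(x)+2B\tau(y)\theta+r(x,y),\qquad\|r\|_1\le p .
\end{equation}

\textbf{Comparison with a GLM.} The density $g$ is a symmetric mixture of the $H_\rho$. By Lemma~\ref{lem:clean} and~\eqref{eq:params}, it is a sub-Gaussian design that satisfies the covariance promise, and $\|g-1\|_2\le2/\sqrt q$.

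Let $\mathcal P^*_s$ be the GLM with design $g$ and $\beta^*=\delta v_s$; note that $\|\beta^*\|\le1$. Its density is $g(x)f_\theta(y)/f_0(y)$. Subtracting it from~\eqref{eq:density} leaves
\[
(2B\tau-\tilde y)\theta+(1-g)\theta\tilde y+g\cdot\Big(1+\theta\tilde y-\frac{f_\theta}{f_0}\Big)+r .
\]
We have $\|\theta\|_2=|\delta|$ and $\E_{x\sim g}\theta^2\le2\delta^2$. By Lemma~\ref{lem:labels} and Cauchy--Schwarz, the four terms have $L_1$ norms at most
\[
\frac{A|\delta|}{B}\le Ap,\qquad\frac{2A|\delta|}{\sqrt q}\le2Ap\,q^{-1/4},\qquad2A\delta^2\le2Ap^2\sqrt q,\qquad p .
\]
For small $\eps$ we have $q\ge16$, and then each of these is at most $Ap$. Hence
\[
d_{\rm TV}(\mathcal P_s,\mathcal P_s^*)\le p+2Ap\le\eps/100 .
\]

\textbf{Conclusion.} By Lemma~\ref{lem:couple} and Proposition~\ref{prop:red}, no estimator achieves error $|\delta|/4$ in time $d^C$. By~\eqref{eq:params}, $|\delta|$ is at least $\eps^{1-1/(4\kappa)}$ times a positive constant independent of $\eps$. So $|\delta|/4\ge\eps^{1-1/(5\kappa)}$ for small $\eps$, which proves (b).
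\end{proof}

The instance in part (a) is a mixture of the clean distribution and outliers. That lower bound therefore holds in Huber's contamination model as well.

\section{Conclusion}

Under LPN and NPI, efficient robust learning of a GLM loses a factor $\sqrt{\log(1/\eps)}$ under label corruption. It loses a power of $1/\eps$ when the covariates are corrupted and their covariance is unknown. Both losses are matched by algorithms. For linear regression with label corruption, trimmed maximum likelihood is thus within a factor $\sqrt{\log(1/\eps)}$ of the best efficient method. The main open problem is to remove Assumption~\ref{ass:npi}, or to derive it from a more established assumption.

\begin{thebibliography}{ASSVV24}\small

\bibitem[ABCS26]{ABCS26} D.~Adil, J.~B{\l}asiok, H.~Chen, and D.~N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

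\bibitem[ABW10]{ABW10} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. In \emph{STOC}, 2010.

\bibitem[ADKS22]{ADKS22} P.~Awasthi, A.~Das, W.~Kong, and R.~Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. In \emph{NeurIPS}, 2022.

\bibitem[AHW95]{AHW95} P.~Auer, M.~Herbster, and M.~K. Warmuth. Exponentially many local minima for single neurons. In \emph{NeurIPS}, 1995.

\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[ASSVV24]{ASSVV24} S.~Agrawal, S.~Saha, N.~I. Schwartzbach, A.~Vanukuri, and P.~N. Vasudevan. $k$-SUM in the sparse regime: Complexity and applications. In \emph{CRYPTO}, 2024.

\bibitem[BB20]{BB20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.

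\bibitem[BN00]{BN00} D.~Bleichenbacher and P.~Q. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. In \emph{EUROCRYPT}, 2000.

\bibitem[BP21]{BP21} A.~Bakshi and A.~Prasad. Robust linear regression: Optimal rates in polynomial time. In \emph{STOC}, 2021.

\bibitem[CG24]{CG24} M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. In \emph{CRYPTO}, 2024.

\bibitem[DGKPX26]{DGKPX26} I.~Diakonikolas, C.~Gao, D.~M. Kane, A.~Pensia, and D.~Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

\bibitem[DHPT24]{DHPT24} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

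\bibitem[DKKPP22]{DKKPP22} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas. Robust sparse mean estimation via sum of squares. In \emph{COLT}, 2022.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[DKS19]{DKoS19} I.~Diakonikolas, W.~Kong, and A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. In \emph{SODA}, 2019.

\bibitem[Gao20]{Gao20} C.~Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 26(2):1139--1170, 2020.

\bibitem[GS99]{GS99} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45(6), 1999.

\bibitem[HL18]{HL18} S.~B. Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. In \emph{STOC}, 2018.

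\bibitem[HL19]{HL19} S.~B. Hopkins and J.~Li. How hard is robust mean estimation? In \emph{COLT}, 2019.

\bibitem[JV26]{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

\bibitem[KSS18]{KSS18} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.

\bibitem[NP99]{NP99} M.~Naor and B.~Pinkas. Oblivious transfer and polynomial evaluation. In \emph{STOC}, 1999.

\bibitem[PJL20]{PJL20} A.~Pensia, V.~Jog, and P.-L. Loh. Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

\bibitem[PYY11]{PYY11} R.~Peled, A.~Yadin, and A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38(4), 2011.

\end{thebibliography}

\appendix

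\section{Proof of the Reduction}\label{app:red}

For $a\in\F_2^m$ and $W\in\F_q^m$, write $a\cdot W=\sum_la_lW_l\in\F_q$. Given an NPI instance, a \emph{real table} is obtained by drawing a uniform $a\in\F_2^m$ and setting
\[
Z_{\alpha,u}=a\cdot W_{\alpha,u}+e_{\alpha,u},
\]
with independent $e_{\alpha,u}\sim\nu$. This takes time $O(Dm)$ and needs no knowledge of $s$ or $P$.

\begin{lemma}\label{lem:indist}
Suppose Assumption~\ref{ass:lpn} holds. Fix $\kappa,q,\gamma$, and let $m=\lceil D^\gamma\rceil$ and $n=\mathrm{poly}(D)$. A $\mathrm{poly}(D)$-time test that is given $s$ has advantage $o(1)$ in distinguishing $n$ real tables, generated from one random NPI instance, from $n$ independent ideal tables.
\end{lemma}

\begin{proof}
Fix an $\F_2$-basis of $\F_q$, and let $\nu_\eta$ be the law of $\log_2q$ independent Bernoulli$(\eta)$ bits. Convolution with $\nu_\eta$ is an invertible linear map that tends to the identity as $\eta\to0$. Since $\nu$ has full support, there are a constant $\eta>0$ and a probability distribution $\nu'$ with $\nu=\nu_\eta*\nu'$.

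\textbf{Planted entries.} The $m$ coordinates of $P$ are independent uniform polynomials over $\F_q$. Therefore
\[
J(a)=(a\cdot P(\alpha))_{\alpha\in\F_q}
\]
is a uniformly random $\F_2$-linear map from $\F_2^m$ to $\RS$. It is onto with probability at least $1-q^\kappa2^{-m}$. Condition on $s$, and on a polynomial $P$ for which $J$ is onto.

Write $\F_2^m=V\oplus V'$, where $V=\ker J$ has dimension $m'=m-\kappa\log_2q$. Split the vector used for table $i$ as $a_i+a_i'$, with $a_i\in V$ and $a_i'\in V'$. These parts are independent and uniform. Before noise, the planted entries equal $J(a_i')$, a uniform codeword independent of $a_i$. So the planted entries have exactly the ideal law.

\textbf{Decoy entries.} Each decoy $W_{\alpha,u}$ defines an independent uniform $\F_2$-linear map $\F_2^m\to\F_q$. Its restrictions to $V$ and $V'$ are independent and uniform. Written in bits, the decoy entries of table $i$ are
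\[
(Ma_i+e_i)+(M'a_i'+e_i').
\]
Here $M$ is a uniform binary matrix with $m'$ columns and $q(D-1)\log_2q$ rows, and $M'$ is an independent uniform matrix. The vector $e_i$ has Bernoulli$(\eta)$ entries, and $e_i'$ has blocks drawn from $\nu'$. The variables $M,a_i,e_i$ are independent of $M'$, of all $a_j'$ and $e_j'$, and of all planted entries.

Replace the vectors $Ma_i+e_i$ by independent uniform vectors, one $i$ at a time. Given an LPN challenge with matrix $M$ for index $i$, everything else can be generated efficiently. Since $D$ and $n$ are polynomial in $m'$, each replacement changes the acceptance probability by $D^{-\omega(1)}$. After $n$ replacements, the decoy entries are uniform and independent of the planted ones. This is the ideal law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Suppose such an algorithm exists, and take $\gamma$ from Assumption~\ref{ass:npi}. Given an NPI instance, generate $n=O(d^C)$ real tables and apply the local sampler to each. Run the algorithm on the resulting samples, and set $\hat s_\alpha=\argmax_u|\hat\beta_{\alpha,u}|$.

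If $\hat s_\alpha\ne s_\alpha$, block $\alpha$ contributes at least
\[
\Big(\frac{|\delta|}{\sqrt q}-|\hat\beta_{\alpha,s_\alpha}|\Big)^2+|\hat\beta_{\alpha,s_\alpha}|^2\ge\frac{\delta^2}{2q}
\]
to $\|\hat\beta-\delta v_s\|^2$. So when $\|\hat\beta-\delta v_s\|\le|\delta|/4$, at most $q/8$ positions are wrong. At least $7q/8\ge\kappa$ are then right.

With ideal tables, at least $\kappa$ positions are thus right with probability at least $0.6$. A test that knows $s$ can run this procedure and check that event in polynomial time. By Lemma~\ref{lem:indist}, the event has probability at least $0.6-o(1)$ with real tables.

For each of the constantly many $\kappa$-subsets of $\F_q$, interpolate the values $W_{\alpha,\hat s_\alpha}$ and check the resulting polynomial against all lists. This solves NPI with probability at least $1/2$ for large $D$. The total time is $O(D^{C+3})\le O(D^{c_0\kappa})$, which contradicts Assumption~\ref{ass:npi}.
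\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

Let $(x_i^\circ,z_i^\circ)$ denote the data before corruption, and let $E$ be the set of corrupted indices. Put
\[
r_i=z_i-F(\ip{\beta^*}{x_i}),\qquad r_i^\circ=z_i^\circ-F(\ip{\beta^*}{x_i^\circ}).
\]
These residuals lie in $[-1,1]$, and $\E[r_i^\circ\mid x_i^\circ]=0$. We may assume that $n/d$ exceeds a large constant, since the error never exceeds $2R$. Each event used below holds with probability at least $0.99$.

\begin{lemma}[Curvature]\label{lem:curv}
There are $c_1,c_2>0$ such that, with probability $0.99$, the following holds for all $\|\beta\|\le R$. With $u=\beta-\beta^*$, at least $c_1n$ indices satisfy
\[
|\ip{u}{x_i^\circ}|\ge\|u\|/2\quad\text{and}\quad|F(\ip{\beta}{x_i^\circ})-F(\ip{\beta^*}{x_i^\circ})|\ge c_2\|u\|.
\]
\end{lemma}

\begin{proof}
We have $\E\ip ux^2\ge\|u\|^2/2$ and $\E\ip ux^4=O(\|u\|^4)$. The Paley--Zygmund inequality gives $\Pr[|\ip ux|\ge\|u\|/2]\ge4c_1$ for an absolute $c_1>0$. Choose $B_R$ so that $\Pr[|\ip\beta x|>B_R]\le c_1$ whenever $\|\beta\|\le R$. The set
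\[
\{x:|\ip ux|\ge\|u\|/2,\ |\ip\beta x|\le B_R,\ |\ip{\beta^*}x|\le B_R\}
\]
then has probability at least $2c_1$. These sets form a class of VC dimension $O(d)$, so each contains at least $c_1n$ sample points. Take $c_2=\frac12\min_{|\theta|\le B_R}F'(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample-up}(a)]
Let $\hat\beta$ minimize
\[
\Gamma(\beta)=\sup_u\Big|\frac1n\sum_i\sign(\ip u{x_i})\big(z_i-F(\ip\beta{x_i})\big)\Big|
\]
over $\|\beta\|\le R$. Uniform convergence for halfspaces gives $\Gamma(\beta^*)\le2\eps+O(\sqrt{d/n})$. Take $u=\hat\beta-\beta^*$. Since $F$ is increasing,
\[
(c_1-\eps)c_2\|u\|\le\frac1n\sum_i|F(\ip{\hat\beta}{x_i})-F(\ip{\beta^*}{x_i})|\le\Gamma(\hat\beta)+\Gamma(\beta^*)\le2\Gamma(\beta^*).\qedhere
\]
\end{proof}

The two efficient estimators share one inequality. Suppose $\sum_i\omega_i\ge(1-\eps)n$, and let $\hat\beta=\hat\beta(\omega)$ and $u=\hat\beta-\beta^*$. First-order optimality in~\eqref{eq:est} gives
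\[
\sum_i\omega_i\big(F(\ip{\hat\beta}{x_i})-F(\ip{\beta^*}{x_i})\big)\ip u{x_i}\le\sum_i\omega_ir_i\ip u{x_i}.
\]
Every term on the left is nonnegative. By Lemma~\ref{lem:curv}, the left side is at least $(c_1-2\eps)n\,c_2\|u\|^2/2$.

Let $\bar\omega_i=1$ for $i\in E$ and $\bar\omega_i=1-\omega_i$ otherwise, so that $\sum_i\bar\omega_i\le2\eps n$. Then
\[
\sum_i\omega_ir_ix_i=\sum_ir_i^\circ x_i^\circ+\sum_{i\in E}\omega_ir_ix_i-\sum_i\bar\omega_ir_i^\circ x_i^\circ .
\]
By Markov's inequality, the first sum on the right has norm $O(\sqrt{nd})$. Therefore
\begin{equation}\label{eq:basic}
\|u\|^2\lesssim\sqrt{d/n}\,\|u\|+\frac1n\sum_{i\in E}\omega_i|\ip u{x_i}|+\frac1n\sum_i\bar\omega_i|\ip u{x_i^\circ}| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:label-up}]
Here $\omega_i=1$ and $x_i=x_i^\circ$. Both sums in~\eqref{eq:basic} are at most $\|u\|$ times the largest norm of a signed sum of at most $\eps n$ covariates. There are at most $(2e/\eps)^{\eps n}$ such sums, and each is sub-Gaussian with variance proxy $2\eps n$.

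A union bound over these sums and a $1/2$-net of the sphere bounds the largest norm by $O(\sqrt{\eps n}\sqrt{d+\eps n\log(1/\eps)})$. Substituting in~\eqref{eq:basic} proves the theorem.
\end{proof}

\begin{fact}[\cite{DHPT24}]\label{fact:sos}
There is an absolute constant $K_0$ such that, for every mean-zero sub-Gaussian distribution on $\R^d$ and every even $t$, the polynomial $(K_0\sqrt t)^t\|u\|^t-\E\ip ux^t$ is a sum of squares in $u$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sample-up}(b)]
Let $\Delta=\frac1n\sum_i(x_i^\circ)^{\otimes t}-\E x^{\otimes t}$. Then $\E\|\Delta\|_F^2\le\E\|x\|^{2t}/n\le O(td)^t/n$. For large $K$, we thus have $\|\Delta\|_F\le1$ with probability $0.99$.

The $d^{t/2}\times d^{t/2}$ flattening of $\Delta$ then has operator norm at most one, so $\|u\|^t-\ip\Delta{u^{\otimes t}}$ is a sum of squares. By Fact~\ref{fact:sos},
\[
(K\sqrt t)^t\|u\|^t-\frac1n\sum_i\ip u{x_i^\circ}^t
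\]
is a sum of squares as well. Hence the indicator of the uncorrupted indices satisfies~\eqref{eq:sdp}, and the program is feasible.

For any feasible $\omega$, H\"older's inequality bounds each of the last two terms of~\eqref{eq:basic} by $(2\eps)^{1-1/t}K\sqrt t\,\|u\|$. Since $\sqrt{d/n}\le\eps$, the claim follows.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Apply an optimal coupling of $\mathcal P^*$ and $\mathcal P$ independently to each sample. If more than $\eps n$ samples would change, change none. By Markov's inequality this happens with probability at most $1/100$. If the $x$-marginals agree, keep $x$ and optimally couple the conditional laws of $y$. The probability of a change is again $d_{\rm TV}(\mathcal P,\mathcal P^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Let $\sigma^2=b''(0)$, so that $\E_0\tilde y=0$ and $\E_0|\tilde y|\le\sigma$.

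(i) We have $\partial_\theta f_\theta=(y-b'(\theta))f_\theta$ and $\partial^2_\theta f_\theta=((y-b'(\theta))^2-b''(\theta))f_\theta$. The second derivative has $L_1$ norm at most $2b''(\theta)$. For $|\theta|\le1$, Taylor's formula gives the bound $\theta^2\max_{[-1,1]}b''$. For $|\theta|>1$, the triangle inequality gives $2+\sigma|\theta|\le(2+\sigma)\theta^2$.

(ii) Let $y_B$ be $\tilde y$ clipped to $[-B,B]$, and set $\tau=(y_B-\E_0y_B)/(2B)$. Then $|\tau|\le1$ and $\E_0\tau=0$. Moreover,
\[
\E_0|2B\tau-\tilde y|\le2\E_0|y_B-\tilde y|\le2\sigma^2/B .
\]
It follows that $\E_0|2B\tau|\le\sigma+2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Equip the real polynomials of degree at most $t$ with the supremum norm on $[0,\rho_*]$. By Markov's inequality for polynomials, the functional $Q\mapsto Q'(0)$ has norm at most $2t^2/\rho_*$. The unit ball of the dual space is the convex hull of the signed evaluations $Q\mapsto\pm Q(\rho)$, $\rho\in[0,\rho_*]$. Hence $Q'(0)=\sum_iw_iQ(\rho_i)$ for finitely many nodes, with $\sum_i|w_i|\le2t^2/\rho_*$. Taking $Q(\rho)=\rho^j$ gives the identities. The case $j=1$ gives $\sum_i|w_i|\ge1$.
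\end{proof}

\end{document}
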